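# On the Negative Curvature Carried by the Gradient of Deep Neural Networks in Relation to Their Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

At initialization, the loss of a wide network curves upward along its gradient. The Gauss–Newton part $G$ of the Hessian contributes in this direction, and the indefinite part $H$ does not. We ask whether the gradient avoids the negative eigenspace of the Hessian, or whether its negative components only cancel against positive ones.

We show that they cancel. For linear and ReLU networks of every depth $L$, we compute the infinite-width distribution of the gradient over the spectrum. A fraction $\frac12-\Theta(L^{-1/2})$ of its squared norm lies in the negative eigenspace, although the curvature along it is positive and grows with $L$. We also determine the lowest eigenvalue of the Hessian exactly. Per unit of residual, its size grows as $\kappa L^{3/2}$, where $\kappa\approx0.54$ is given by an elliptic integral.

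## 1. Introduction

Gradient descent on a neural network often behaves as if the loss were convex. Littwin and Wolf [1] made this precise by studying the curvature in the direction of the gradient. They showed that, in a wide linear network at initialization, the indefinite part $H$ of the Hessian contributes almost nothing to this curvature. They described the gradient as approximately orthogonal to $H$.

A second line of work examines the whole spectrum. It finds large negative eigenvalues at initialization [2], and a gradient that later concentrates on a few top eigenvectors [3].

The two pictures leave a question between them. A quadratic form can be small because the vector avoids the large eigenvalues, or because large terms of opposite signs cancel. *How much of the gradient lies in the negative eigenspace of the Hessian?*

We answer this exactly in the normalization of [1], and extend the answer to ReLU networks. Width does not remove the negative components, and depth raises their share to one half.

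### 1.1 Terminology

The network has $L\ge2$ weight layers, no biases, a scalar output $y^L$, and $m=L-1$ hidden layers of width $n$. The input $y^0=x\in\mathbb R^n$ has unit norm. The network is either linear with independent $N(0,1/n)$ weights, or ReLU with independent $N(0,2/n)$ weights. In the ReLU case, derivatives are taken inside the current activation region.

The loss $\mathcal L(y^L)$ is twice continuously differentiable, with $\mathcal L'(0)\ne0$ and $\mathcal L''(0)>0$. Set
$$r=|\mathcal L'(0)|/\mathcal L''(0).$$
For labels $\pm1$, the square loss has $r=1$ and the logistic loss has $r=2$.

Let $g$ and $\hat H$ be the gradient and Hessian of $y^L$ in the weights, and let $\hat g=g/\|g\|$. The Hessian of the loss is
$$\mathcal H=G+H,\qquad G=\mathcal L''gg^\top,\qquad H=\mathcal L'\hat H .$$
The *spectral measure at $\hat g$* of a symmetric matrix with orthonormal eigenpairs $(\lambda_i,e_i)$ is $\sum_i\langle e_i,\hat g\rangle^2\delta_{\lambda_i}$. The *negative share* $S$ is the mass that this measure gives to $(-\infty,0)$ for the matrix $\mathcal H$. The curvature studied in [1] is the mean of the same measure.

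Limits in $n$ are in probability, with $L$ fixed. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

## 2. Observations

Two cases can be worked out by hand. Take the square loss with label $\pm1$, and write $u=W^1x$ and $v=(W^L)^\top$.

For $L=2$, the output is $v^\top u$. Then $\hat H^2g=g$, while $g^\top\hat Hg=2v^\top u\to0$. So $\hat Hg$ is as long as $g$ and nearly perpendicular to it. On the plane of these two vectors, $\mathcal H$ tends to $\left(\begin{smallmatrix}2&1\\1&0\end{smallmatrix}\right)$. The curvature along the gradient tends to $2$, yet $S\to\frac12(1-2^{-1/2})\approx0.15$.

For $L=3$, the output is $v^\top Wu$, and
$$g=(W^\top v,\;vu^\top,\;Wu),\qquad \hat Hg\approx(u+W^\top Wu,\;Wuu^\top+vv^\top W,\;v+WW^\top v).$$
The Marchenko–Pastur moments $1,2,5$ give
$$\|g\|^2\to3,\qquad\|\hat Hg\|^2\to12,\qquad\|\hat H^2g\|^2\to52 .$$
The spectral measure of $\hat H$ at $\hat g$ still has limiting mean zero, but its variance has grown from $1$ to $4$.

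## 3. Analysis

### 3.1 Overview

Up to a correction of bounded rank, the nonzero eigenvalues of $\hat H$ are plus and minus the singular values of the matrix of all layer-to-layer Jacobians. At infinite width, the corresponding resolvent is the Green's function of a tree.

The correction does not affect the eigenvalue density. However, it is built from the forward and backward vectors that form the gradient, so it changes the gradient's spectral measure at leading order. It could also create outlying eigenvalues. We sum it exactly, and prove that no eigenvalue passes the outer edge.

The results are expressed through the polynomials
$$\Psi_l(t)=\sum_{1\le i\le l\le j\le m}\ \prod_{k=i}^j(1+t_k),\qquad 1\le l\le m .$$
Let $t_1(z),\dots,t_m(z)$ be the unique power series with
$$t_l=z^2\,\Psi_l(t).\tag{1}$$
Define
$$\alpha_l=z\sum_{i=1}^{l}\prod_{k=i}^{l-1}(1+t_k),\qquad\beta_l=\alpha_{L-l},\tag{2}$$
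and the $L\times L$ matrices
$$A_{kl}=\sum_{1\le i<\min(k,l)}\alpha_i,\qquad B_{kl}=\sum_{\max(k,l)\le i\le m}\beta_i,\qquad C=z(A+B).$$

### 3.2 Main Results

The three theorems hold for linear and ReLU networks, with the same limits. The first gives the distribution of the gradient over the spectrum of $\hat H$.

**Theorem 1.** *As $n\to\infty$, the spectral measure of $\hat H$ at $\hat g$ converges weakly to a symmetric, compactly supported law $\nu_L$. For small $z$,*
$$\int\frac{\nu_L(d\lambda)}{1-z\lambda}=\frac1L\,\mathbf 1^\top\big(I-C(z)\big)^{-1}\mathbf 1 .\tag{3}$$
*Its variance is $\sigma^2=(L^3-L)/6$.*

Since $\nu_L$ has mean zero, $\hat g^\top\mathcal H\hat g\to\mathcal L''(0)L>0$, which is the phenomenon of [1]. The next theorem shows that $\nu_L$ reaches both ends of the spectrum, and locates them.

**Theorem 2.** *Let*
$$\Lambda_L^2=\inf_{t\in(0,\infty)^m}\ \max_l\ \frac{\Psi_l(t)}{t_l}.$$

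1. *The extreme points of the support of $\nu_L$ are $\pm\Lambda_L$. As $n\to\infty$, the extreme eigenvalues of $\hat H$ tend to $\pm\Lambda_L$, and $\lambda_{\min}(\mathcal H)\to-|\mathcal L'(0)|\Lambda_L$.*
2. *As $L\to\infty$, $\Lambda_L/L^{3/2}\to\kappa\in(0,\infty)$, where*
$$\kappa^{-2}=\sup_{\mu>0}4\mu\,\mathcal J(\mu)^3,\qquad\mathcal J(\mu)=\int_0^{w_\mu}\frac{dw}{\sqrt{(1-w^2)^2-\mu w}},$$
*and $w_\mu$ is the zero of the radicand in $(0,1)$.*
3. *The law of $\lambda/L^{3/2}$ under $\nu_L$ converges to a symmetric law $\nu_\infty$.*

For example, $\Lambda_2=1$ and $\Lambda_3=1+\sqrt2$. Numerical quadrature gives $\kappa\approx0.54$, and no proof uses this value. We can now answer the question.

**Theorem 3.** *Let $\theta=L/r$, $\rho=r\sqrt L$ and $\phi(s)=\int\frac{s}{\lambda^2+s^2}\,\nu_L(d\lambda)$. As $n\to\infty$,*
$$S\to S_L(r)=\frac12-\frac1\pi\int_0^\infty\frac{\theta\,\phi(s)^2}{1+\theta^2\phi(s)^2}\,ds .\tag{4}$$
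*Uniformly in $L\ge2$ and $r>0$,*
$$S_L(r)\asymp\min(1,\rho^2),\qquad\tfrac12-S_L(r)\asymp\min(1,1/\rho).\tag{5}$$
*For fixed $r$ and $L\to\infty$,*
$$S_L(r)=\frac12-\frac{c_\infty+o(1)}{r\sqrt L},\qquad c_\infty=\frac12\iint\frac{\nu_\infty(d\lambda)\,\nu_\infty(d\lambda')}{|\lambda|+|\lambda'|}\in(0,\infty).\tag{6}$$

The effect is substantial at moderate depth. At $L=8$, the depth of the fully connected networks in [1], we have $0.22\le S_8(1)\le0.30$ (Appendix C).

For linear networks, the limit $\frac12$ also holds on a batch. Take unit inputs $x_1,\dots,x_N$ with a fixed Gram matrix, and suppose that $\bar x=\frac1N\sum_s\mathcal L_s'(0)x_s\ne0$. By linearity in the input, the batch gradient and $H$ equal $g$ and $\hat H$ evaluated at $\bar x$, up to $o(1)$. Also $\|G\|=O(L)$. Hence the moments of $\mathcal H/(\|\bar x\|L^{3/2})$ at the normalized gradient tend to those of $\nu_\infty$, as $n\to\infty$ and then $L\to\infty$. This law is symmetric and, since $c_\infty<\infty$, has no atom at zero. Therefore $S\to\frac12$.

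## 4. Discussion

The small quantity $\hat g^\top\hat H\hat g$ is a difference of two terms, each at least $\sigma^2/(2\Lambda_L)\asymp L^{3/2}$ in the limit. At large depth, both exceed the Gauss–Newton curvature, which is of order $L$. Two Lanczos steps from the gradient already reveal this. By Theorem 1, the compression of $\mathcal H$ to the span of $g$ and $\mathcal Hg$ tends to the indefinite matrix $|\mathcal L'(0)|\left(\begin{smallmatrix}\theta&\sigma\\ \sigma&0\end{smallmatrix}\right)$.

The closest earlier result is due to Jacot, Gabriel and Hongler [4], who proved that $G$ and $H$ become mutually orthogonal in the kernel scaling. The normalization of [1] corresponds instead to the mean-field scaling. There, [4] describes two trace moments and predicts that $\|H\|$ does not vanish. The two regimes fit together through (5). Multiplying the output by a constant $\gamma$ replaces $r$ by $r/\gamma$, so the negative share is small exactly when $\gamma\gg r\sqrt L$.

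Other work treats the Hessian spectrum for one hidden layer [5], the rank of the Hessian [6], upper bounds on $\|\hat H\|$ [7], and directional curvature when depth far exceeds width [8]. The scales $L^{3/2}$ and $\sqrt L$ are known from one-step analyses of feature learning [9, 10], and $\sigma^2$ can be recovered from the one-step coefficients in [11]. As far as we know, the law $\nu_L$, the negative share, the exact edge $\Lambda_L$ and the constant $\kappa$ are new.

Several tools are borrowed. The sign symmetrization for ReLU follows Hanin and Nica [12], and a related factorization of the Hessian appears in [13]. The tree is the Fock model of free probability [14], close to the path basis of [15]. Its recursions are static analogues of the response equations in [16]. The formula for $\Lambda_L$ is in the spirit of Lehner's [17], and the determinant test for outliers is standard [18].

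Our results concern Gaussian initialization, with width tending to infinity before depth. They do not cover batches in ReLU networks, or the evolution of the negative share during training.

## A. Proof of Thm. 1

We use the following theorem ([19]; see [20] for the passage to matrix coefficients).

> **Strong convergence.** Take independent real $n\times n$ matrices with independent $N(0,1/n)$ entries. For any fixed block matrix of polynomials in them and their transposes, the normalized trace and the operator norm converge almost surely to those of the same expression in free circular elements. The limiting trace $\tau$ is faithful.

**Reduction to linear networks.** Draw Gaussian weights $W^l$ and, independently, a uniformly random subset $\mathcal A^l$ of each hidden layer. Consider the linear network that passes on only the units in $\mathcal A^l$. Let $\Sigma^l$ be the diagonal sign matrix that makes its layer-$l$ preactivations positive exactly on $\mathcal A^l$, and let $\Sigma^0,\Sigma^L$ be identities. Zero counts as positive here; it occurs with vanishing probability.

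Given $W$ and the earlier subsets, $\Sigma^l$ is uniform. So the signs are independent of $W$, and the matrices $\Sigma^lW^l\Sigma^{l-1}$ have the original Gaussian law. They define a ReLU network with active sets $\mathcal A^l$. Up to coordinate signs and padding by zeros, its gradient and Hessian are those of the linear network on these sets. That network has widths $(1+o(1))n/2$ and weight variance $2/n$.

It therefore suffices to treat linear networks $y^l=W^ly^{l-1}$ with variance $1/n$, deterministic hidden widths $n_l=(1+o(1))n$, and any input dimension.

**The Jacobian matrix.** Let $\mathbf W$ be the $m\times m$ block matrix with $W^l$ in position $(l,l-1)$ for $2\le l\le m$. It is nilpotent, and $R=(I-\mathbf W)^{-1}$ has blocks $R_{jk}=W^j\cdots W^{k+1}$ for $j\ge k$. Let $R_\infty$ be its circular counterpart.

Enlarge the middle matrices to a common square size by adding independent Gaussian entries, and call the result $\bar R$. This is a change of rank $o(n)$ with bounded norms, so limits of traces are unaffected. Each block of $\bar R$ is multilinear in the weight matrices, so $R$ is a compression of $\mathbb E[\bar R\mid W]$. Thus $\|R\|\le\mathbb E[\|\bar R\|\mid W]$. The right side tends to $\|R_\infty\|$ in $L^1$, because $\|\bar R\|$ converges and has bounded second moments. Convergence of traces gives the matching lower bound, so $\|R\|\to\|R_\infty\|$.

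Let $a^l=\partial y^L/\partial y^l$. The vectors $y^1$ and $a^m$ are independent $N(0,I/n)$, and are independent of the middle matrices. For any polynomial $Y$ in those matrices and their transposes, of suitable shape, a conditional variance bound gives
$$y^{1\top}Yy^1-\tfrac1n\operatorname{tr}Y\to0,\qquad a^{m\top}Ya^m-\tfrac1n\operatorname{tr}Y\to0,\qquad a^{m\top}Yy^1\to0.\tag{7}$$
In particular $y^L\to0$, and $\|y^{l-1}\|,\|a^l\|\to1$ for $1\le l\le L$.

**Factorization.** The gradient in layer $l$ is $g^l=a^l(y^{l-1})^\top$. For a weight perturbation $\Delta$, define $U\Delta=(p,q)$ by
$$p_l=\Delta^ly^{l-1},\qquad q_l=(\Delta^{l+1})^\top a^{l+1},\qquad1\le l\le m.$$
The second derivative of $y^L$ along $\Delta$ is $2q^\top Rp$. Hence
$$\hat H=U^\top MU,\qquad M=\begin{pmatrix}0&R^\top\\R&0\end{pmatrix}.$$
Replace $y^{l-1}$ and $a^l$ in $U$ and $g$ by their normalizations. This changes $\hat H$ and $g$ by $o(1)$ in norm, and we keep the same notation.

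Let $\mathbf a_l$ be $a^l$ placed in slot $p_l$, and let $\mathbf y_l$ be $y^{l-1}$ placed in slot $q_{l-1}$, with $\mathbf a_L=\mathbf y_1=0$. Put $E=[\mathbf a_1\cdots\mathbf a_L\ \mathbf y_1\cdots\mathbf y_L]$ and $J=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. Direct multiplication gives
$$UU^\top=I+EJE^\top,\qquad Ug^l=\mathbf a_l+\mathbf y_l .$$
Set $\Gamma=(M^{-1}-z)^{-1}$ and $D=zE^\top\Gamma E$. Then
$$I-zMUU^\top=(I-zM)(I-z\Gamma EJE^\top).\tag{8}$$
For $F=[g^1\cdots g^L]$, it follows that
$$F^\top(I-z\hat H)^{-1}F=I+\begin{pmatrix}I&I\end{pmatrix}(I-DJ)^{-1}D\begin{pmatrix}I\\I\end{pmatrix}.\tag{9}$$

By (7), $D$ converges coefficientwise to a block diagonal matrix $\operatorname{diag}(P,Q)$. The convergence is uniform on compact subsets of $|z|<1/\|R_\infty\|$, by the geometric series for $\Gamma$. For real $z$ in this disc, $P$ and $Q$ are positive semidefinite. Reversing the order of the layers gives $P_{kl}=Q_{L+1-k,L+1-l}$.

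**The tree.** In the Fock model, a circular element is the sum of the creation operator of one letter and the annihilation operator of another. For $W^l$, read these letters as the steps $l-1\to l$ and $l\to l-1$.

The vacuum in layer $l$ then generates $\ell^2(\mathcal T_l)$. Here $\mathcal T_l$ is the tree of all finite nearest-neighbor walks on $\{1,\dots,m\}$ starting at $l$, each joined to its one-step extensions. The level of a walk is its endpoint. The operator $\mathbf W$ sends a vertex to the sum of its neighbors one level higher.

Thus $(p,q)=\Gamma(b,c)$ is the unique power series solution of
$$q_w=\sum_{w'\sim w,\ \text{lower}}q_{w'}+zp_w+b_w,\qquad p_w=\sum_{w'\sim w,\ \text{higher}}p_{w'}+zq_w+c_w .$$
On $\mathcal T_l$, let $\gamma_l$ be the root value of $q$ for a unit source $c$ at the root. Let $\delta_l$ be the root value of $p$ for a unit source $b$ at the root. Set $\gamma_0=\delta_L=0$.

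Suppose that $w$ has level $l$. If the subtree of its lower child has no sources, that subtree sees only the source $c=p_w$ at its root. The child therefore has $q=\gamma_{l-1}p_w$. Likewise, an upper child with a source-free subtree has $p=\delta_{l+1}q_w$. Define
$$\alpha_l=z+\gamma_{l-1},\qquad\beta_l=z+\delta_{l+1},\qquad1+t_l=(1-\alpha_l\beta_l)^{-1}.$$
The root equations become $q=\alpha_lp+b$ and $p=\beta_lq+c$. Therefore
$$\gamma_l=(1+t_l)\alpha_l,\qquad\delta_l=(1+t_l)\beta_l .\tag{10}$$
Iteration and reflection give (2), and $t_l=\alpha_l(1+t_l)\beta_l$ gives (1). So these are the series of Section 3.1.

The vector $y^j$ corresponds to the walk $(1,2,\dots,j)$ in $\mathcal T_1$. Place sources $c_j$ on these walks and eliminate their lower children. This leaves
$$q_j-q_{j-1}=\alpha_jp_j,\qquad p_j-p_{j+1}=zq_j+c_j,\qquad q_0=p_L=0,\tag{11}$$
where $zq_j=\sum_kQ_{j+1,k+1}c_k$. Summing twice gives $q_j=\sum_kA_{j+1,k+1}(zq_k+c_k)$. Hence $(I+Q)^{-1}=I-zA$. By reflection, $(I+P)^{-1}=I-zB$.

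**Summing the correction.** The limit of (9) maps a vector $d$ to $w=d+d_1+d_2$, where $d_1=P(d+d_2)$ and $d_2=Q(d+d_1)$. So
$$w=(I+P)(d+d_2)=(I+Q)(d+d_1).$$
It follows that $(I-zB)w+(I-zA)w=d+w$, that is, $(I-C)w=d$.

Since $\hat g=F\mathbf 1/\sqrt L$, all moments converge to the coefficients of (3). The norm of $\hat H$ stays bounded, so the measures converge weakly. The limit is symmetric because $C$ is even in $z$. Finally, $\alpha_i=iz+O(z^3)$ gives
$$\sigma^2=\frac2L\sum_ii(L-i)^2=\frac{L^3-L}6.\qquad\square$$

## B. Proof of Thm. 2

**The norm of $R_\infty$.** The series $t_l$ have nonnegative coefficients. Let $z_c$ be their smallest radius of convergence. We have
$$\gamma_l=\sum_{k\ge1}z^{2k-1}\tau\big[((R_\infty R_\infty^*)^k)_{ll}\big],\tag{12}$$
so faithfulness shows that $\sum_l\gamma_l$ has radius $1/\|R_\infty\|$. By (10), $\gamma_l$ is a polynomial in $z$ and $t$ that dominates $zt_l$ coefficientwise. Thus $\|R_\infty\|=1/z_c$.

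For $0<z<z_c$, the vector $t(z)$ shows that $\Lambda_L\le1/z$. Conversely, suppose that $z>0$ and $z^2\Psi(t')\le t'$ for some positive vector $t'$. The iterates of (1) from zero stay below $t'$ and increase coefficientwise to the series. Hence $z\le z_c$. This proves $\Lambda_L=1/z_c=\|R_\infty\|$.

**Bounds up to the edge.** Let $L\ge3$ and $0<z<z_c$. Uniqueness in (1) gives $t_l=t_{L-l}$. Put
$$\omega_l=\prod_{k=1}^l(1+t_k)\quad(0\le l\le m),\qquad u_l=z\sum_{i=0}^{l-1}\frac1{\omega_i},\quad v_l=u_{L-l}\quad(0\le l\le L).$$
Then $u$ is increasing and concave, with $u_0=0$. Also $\alpha_l=\omega_{l-1}u_l$ and $\omega_l\omega_{m-l}=\omega_m$. Define
$$K=z^2\sum_{i\le j}\frac{\omega_j}{\omega_{i-1}}\mathbf 1_{[i,j]}\mathbf 1_{[i,j]}^\top\succeq0 .$$
Its entries are $K_{kl}=\omega_mu_kv_l$ for $k\le l$, and $K_{ll}=t_l$.

Differentiating (1) in $z$ gives
$$\dot t=2t/z+K\operatorname{diag}(1+t)^{-1}\dot t .$$
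Since $\dot t>0$, the positive matrix $K\operatorname{diag}(1+t)^{-1}$ has spectral radius less than one. Hence
$$K\preceq\operatorname{diag}(1+t).\tag{13}$$

Concavity gives $u_k\ge u_l\,k/l$ for $k\le l$, and $v_k\ge v_l(L-k)/(L-l)$ for $k\ge l$. So row $l$ of $K$ sums to at least $t_lL/2$. With $T=\sum_lt_l$, testing (13) on $\mathbf 1$ gives $TL/2\le m+T$.

Extend $t$ by $t_0=t_L=0$. The sequence $t_l=\omega_mu_lv_l$ is concave, because its factors are nonnegative, concave and oppositely monotone. Thus $t_1\le t_l\le t_1\min(l,L-l)$ for $1\le l\le m$, and $t$ lies above the tent through its maximum $t^*$. Altogether,
$$T\le\frac{2(L-1)}{L-2},\qquad t^*\le\frac{2T}L,\qquad t_1\ge\frac{4T}{L^2}.\tag{14}$$

**No outliers.** Substitute $p_j=\beta_jq_j+\tilde p_j$ in (11). By (10),
$$q_j=(1+t_j)(q_{j-1}+\alpha_j\tilde p_j),\qquad\tilde p_j=(1+t_{j+1})\tilde p_{j+1}+c_j,\qquad \tilde p_L=0 .$$
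Solving these recursions gives
$$Q_{j+1,k+1}=\omega_j\omega_k\sum_{i\le\min(j,k)}u_i(u_{i+1}-u_i).$$
Now $u_{i+1}-u_i=(u_{i+1}-u_{i-1})/(2+t_i)$. After bounding $t_i$ below by $t_1$, the sum telescopes. For $k\le l$, this and reflection give
$$0\le Q_{kl}\le\frac{\omega_{k-1}\omega_{l-1}\,u_{k-1}u_k}{2+t_1},\qquad0\le P_{kl}\le\frac{\omega_m^2\,v_{l-1}v_l}{\omega_{k-1}\omega_{l-1}(2+t_1)} .$$
Consequently,
$$\operatorname{tr}(PQ)\le\frac{1}{(2+t_1)^2}\sum_{k,l=2}^mK_{k-1,l-1}K_{kl}\le\frac{(T-t_1)(1+t^*)}{4(1+t_1)}.$$
For the last step, the sum is the trace of a product of two principal submatrices of $K$. One has trace $T-t_1$, and the other has norm at most $1+t^*$ by (13).

We claim that this bound is less than one. For $L=3$, it equals $t_1/4\le1/2$. For $L\ge4$, it suffices to show $T(1+t^*)-5t_1<4$. By (14), the left side is at most
$$T(1-20/L^2)+2T^2/L .$$
This is convex in $T$ and vanishes at zero, so we need only check the upper bound on $T$ in (14). For $L=4,5,6,7$, the values there are at most $3.75,\ 3.38,\ 3.20,\ 3.07$. For $L\ge8$, they are at most $7/3+49/36<4$.

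For $L=2$ we have $PQ=0$. So at every depth, the eigenvalues of $PQ$ lie in $[0,1)$ for real $|z|<z_c$. By (8),
$$\det(I-z\hat H)=\det(I-zM)\det(I-DJ).$$
The last factor converges locally uniformly to $\det(I-PQ)>0$. Hence $\|\hat H\|\le\Lambda_L+o(1)$.

The nonzero eigenvalues of $\hat H$ are those of $(UU^\top)^{1/2}M(UU^\top)^{1/2}$, which differs from $M$ by rank at most $4L$. The matrix $M$ has order $n$ eigenvalues in each neighborhood of $\Lambda_L$ and of $-\Lambda_L$. So any fixed number of the extreme eigenvalues of $\hat H$ converge to these values. With probability tending to one, $G$ is positive semidefinite of rank one. Interlacing then gives the limit of $\lambda_{\min}(\mathcal H)$.

For $L\ge3$, the series (3) dominates $z\alpha_m/L$ coefficientwise. By (2) and symmetry, it therefore dominates every $z^2t_l/L$. Its radius of convergence is thus at most $z_c$, so the support of $\nu_L$ reaches $\pm\Lambda_L$. For $L=2$, (3) equals $1/(1-z^2)$. This proves part 1.

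**Large depth.** Call $\zeta>0$ *admissible* if some continuous $f\ge0$ on $[0,1]$ solves
$$f(\xi)=\zeta^2\int_0^\xi\!\!\int_\xi^1\exp\Big(\int_s^{s'}f\Big)\,ds'\,ds .\tag{15}$$
Given such a solution, use $t_l=(f(l/L)+\epsilon)/L$ in the definition of $\Lambda_L$. Uniformly in $l$,
$$\Psi_l(t)\le L^2\big(e^\epsilon f(l/L)/\zeta^2+o(1)\big).$$
Letting $L\to\infty$ and then $\epsilon\to0$ gives $\liminf z_cL^{3/2}\ge\zeta$.

Conversely, let $0<\zeta<\limsup z_cL^{3/2}$. Take $z=\zeta L^{-3/2}<z_c$ along a subsequence. By (14), the numbers $Lt_l$ are uniformly bounded. By concavity, $|t_{l+1}-t_l|\le t_1\le z^2Le^T$. So the linear interpolants of $l/L\mapsto Lt_l$ are uniformly Lipschitz, and a subsequence converges uniformly. Since $\sum_lt_l^2\to0$, the limit solves (15). Thus $z_cL^{3/2}$ converges to the supremum of the admissible values.

To find these values, put
$$\alpha(\xi)=\zeta\int_0^\xi e^{\int_s^\xi f}ds,\qquad\beta(\xi)=\zeta\int_\xi^1e^{\int_\xi^sf}ds.$$
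Equation (15) is equivalent to $f=\alpha\beta$, where $\alpha,\beta\ge0$ solve
$$\alpha'=\zeta+\alpha^2\beta,\qquad-\beta'=\zeta+\alpha\beta^2,\qquad\alpha(0)=\beta(1)=0.$$
The quantity $\mathcal E=f^2/2+\zeta(\alpha+\beta)$ is conserved. The derivative $f'=\zeta(\beta-\alpha)$ is strictly decreasing, and
$$f'^2=(\mathcal E-f^2/2)^2-4\zeta^2f.$$
With $f=\sqrt{2\mathcal E}\,w$ and $\mu=4\sqrt2\,\zeta^2\mathcal E^{-3/2}$, this reads
$$w'^2=\tfrac{\mathcal E}2\big[(1-w^2)^2-\mu w\big].$$
The function $w$ rises from $0$ to $w_\mu$ and returns to $0$ in unit time. Hence $\mathcal E=8\mathcal J(\mu)^2$ and $\zeta^2=4\mu\mathcal J(\mu)^3$.

Every $\mu>0$ occurs. Take $\zeta=1$ and start from $\alpha=\beta=a>0$. At this point $w^2=a^3/(a^3+4)$, which takes every value in $(0,1)$. Solve backward until $\alpha=0$ and forward until $\beta=0$. Conservation of $\mathcal E$ prevents blow-up, and $\alpha',-\beta'\ge1$, so this gives an interval of finite length $d$. Translate it to $[0,d]$ and replace $(\alpha,\beta)(\xi)$ by $d^{1/2}(\alpha,\beta)(d\xi)$. The result is a solution on $[0,1]$ with the same $\mu$.

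Finally, $\Lambda_L\ge\sigma$ shows that $\kappa>0$. This proves part 2.

For part 3, put $z=\zeta L^{-3/2}$. Induction in (1) shows that each $\zeta$-coefficient of $Lt_l$ is a polynomial in $l/L$, up to a uniform error $O(1/L)$. The same then holds for $\sqrt L\,\alpha_l$, and for $LC_{kl}$ as a function of $\min(k,l)/L$ and $\max(k,l)/L$. Each coefficient of (3) is therefore a finite sum of convergent Riemann sums. The rescaled supports are bounded by part 2, so convergence of moments gives weak convergence. $\square$

## C. Proof of Thm. 3

**The formula.** Since $y^L\to0$ and $\|g\|^2\to L$,
$$\mathcal H/|\mathcal L'(0)|=\theta\,\hat g\hat g^\top\pm\hat H+o(1)$$
in norm. By symmetry, $\int(\lambda-is)^{-1}d\nu_L=i\phi(s)$. The Sherman–Morrison formula shows that the spectral measure of this matrix at $\hat g$ converges to a law $\nu^\theta$ with
$$\int\frac{d\nu^\theta}{\lambda-is}=\frac{i\phi}{1+i\theta\phi}=\frac{\theta\phi^2+i\phi}{1+\theta^2\phi^2}.$$
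The imaginary part is at most $1/(2\theta)$, so $\nu^\theta$ has no atom at zero. Hence $S\to\nu^\theta((-\infty,0))$. Integrating the real part, and using $\int_0^\infty\frac{\lambda\,ds}{\lambda^2+s^2}=\frac\pi2\operatorname{sign}\lambda$, gives (4).

This derivation applies to any symmetric, compactly supported law. The integrand in (4) is increasing in $\phi$.

**Little mass near zero.** We show that
$$\phi(s)\le256\,s^{1/3}/L^2\qquad(0<s\le L^{3/2}).\tag{16}$$
Put $\eta=1/s$ and $z=i\eta$. The series (12) is the trace of a diagonal block of $zR_\infty R_\infty^*(I-z^2R_\infty R_\infty^*)^{-1}$. It therefore continues analytically along the imaginary axis. There, $\alpha_l=i\bar\alpha_l$ and $\beta_l=i\bar\beta_l$, with $\bar\alpha_l,\bar\beta_l\ge\eta$.

Let $e_l=\bar\alpha_l\bar\beta_l/(1+\bar\alpha_l\bar\beta_l)\in(0,1)$. Then (10) gives
$$\bar\alpha_1=\eta,\qquad\bar\alpha_{l+1}=\eta+(1-e_l)\bar\alpha_l\quad(1\le l\le m),$$
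where the last equation defines $\bar\alpha_L\ge\eta$. Summing yields $\sum_le_l\bar\alpha_l\le m\eta$, and the same holds for $\bar\beta$. Since $\sqrt{e_l}\le(\bar\alpha_l+\bar\beta_l)/2$, we get $\sum_le_l^{3/2}\le m\eta$. By Hölder's inequality, $\sum_le_l\le m\eta^{2/3}$.

Let $d=\lfloor\eta^{-2/3}/16\rfloor\le m/8$. At least $3m/4$ indices satisfy $d<l\le m-d$. The window sums $\sum_{0<|k-l|\le d}e_k$ total at most $2dm\eta^{2/3}\le m/8$, so at most $m/4$ of them exceed $1/2$. For each of the remaining indices, of which there are at least $m/2$,
$$\bar\alpha_l\ge\eta\sum_{i=l-d}^l\prod_{k=i}^{l-1}(1-e_k)\ge\frac{\eta(d+1)}2\ge\frac{\eta^{1/3}}{32}.$$
The same bound holds for $\bar\beta_l$. Hence, for every $w\in\mathbb R^L$,
$$w^\top(I-C)w=\|w\|^2+\eta\sum_l\Big[\bar\alpha_l\Big(\sum_{k>l}w_k\Big)^2+\bar\beta_l\Big(\sum_{k\le l}w_k\Big)^2\Big]\ge\frac{m\eta^{4/3}}{128}(\mathbf 1^\top w)^2 .$$
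The equality shows that $I-C$ is positive definite for every $\eta>0$, so (3) continues along the imaginary axis. Its left side there is $s\phi(s)$. Taking $w=(I-C)^{-1}\mathbf 1$ gives $s\phi(s)\le128s^{4/3}/(Lm)$, which proves (16).

**The bounds (5).** By Theorems 1 and 2, $\sigma\asymp\Lambda_L\asymp L^{3/2}$, so $\sigma/\theta\asymp\rho$. From (16) and $\phi\le1/s$,
$$\tfrac12-S_L\le\frac\theta\pi\int_0^\infty\phi^2\,ds\lesssim\theta L^{-3/2}=1/\rho .\tag{17}$$
Jensen's inequality gives $\phi\ge s/(s^2+\sigma^2)$. Substituting in (4) and integrating gives
$$\tfrac12-S_L\ge\frac{\theta}{2\sqrt{\theta^2+4\sigma^2}} .\tag{18}$$
These prove the second relation in (5). Also, (18) implies $S_L\le\sigma^2/\theta^2\lesssim\rho^2$.

Let $m_4=\int\lambda^4d\nu_L\le\sigma^2\Lambda_L^2$. Jensen's inequality for the law $\sigma^{-2}\lambda^2\nu_L(d\lambda)$ gives
$$1-s\phi(s)\ge\frac{\sigma^2}{s^2+m_4/\sigma^2}.\tag{19}$$
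Thus $\phi^{-2}\ge s^2+\sigma^2$ for $s\ge\Lambda_L$, while $\phi^{-2}\ge s^2$ always. By (4),
$$S_L=\frac\theta\pi\int_0^\infty\Big[\frac1{s^2+\theta^2}-\frac1{\phi^{-2}+\theta^2}\Big]ds\ge\frac{\theta\sigma^2}\pi\int_{\Lambda_L}^\infty\frac{ds}{(s^2+\theta^2+\sigma^2)^2}\gtrsim\frac{\rho^2}{(1+\rho)^3}.$$
Together with (17) for large $\rho$, this completes (5).

**The expansion (6).** Let $\tilde\phi_L(s)=L^{3/2}\phi(L^{3/2}s)$. Then
$$\rho\big(\tfrac12-S_L\big)=\frac1\pi\int_0^\infty\frac{\tilde\phi_L^2}{1+\tilde\phi_L^2/\rho^2}\,ds .$$
By Theorem 2, $\tilde\phi_L(s)\to\int\frac{s}{\lambda^2+s^2}d\nu_\infty$. By (16), $\tilde\phi_L(s)\le\min(256s^{1/3},1/s)$, which is square integrable. Dominated convergence and the identity
$$\int_0^\infty\frac{s^2\,ds}{(\lambda^2+s^2)(\lambda'^2+s^2)}=\frac{\pi}{2(|\lambda|+|\lambda'|)}$$
give (6). $\square$

**The example $L=8$, $r=1$.** Here $\theta=8$ and $\sigma^2=84$, so (18) gives $S_8(1)\le0.3$.

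For the lower bound, expand (3) to fourth order. Every row of the $z^2$ coefficient of $C$ sums to $\sigma^2$, and the $z^3$ coefficient of $\alpha_l$ is $\sum_{k<l}k^2(L-k)$. Hence
$$m_4=\sigma^4+\frac2L\sum_{1\le k<l<L}k^2(L-k)(L-l)^2 .$$
For $L=3$ this equals $52/3$, in agreement with Section 2. For $L=8$ it equals $84^2+1162.5$.

Equality in (19) holds for the symmetric three-point law with the same second and fourth moments. By monotonicity of (4), its negative share is a lower bound for $S_8(1)$. This share is the spectral weight, at the first basis vector, of the negative eigenvalue of
$$\begin{pmatrix}8&\sigma&0\\ \sigma&0&\sigma_1\\0&\sigma_1&0\end{pmatrix},\qquad\sigma_1^2=\frac{1162.5}{84}.$$
The characteristic polynomial is $\chi(\lambda)=(\lambda-8)(\lambda^2-\sigma_1^2)-84\lambda$. Its negative root lies in $(-7.36,-7.35)$, where the weight $(\lambda^2-\sigma_1^2)/\chi'(\lambda)$ exceeds $0.22$.
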